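# Fixed-Budget Pure Exploration in Reinforcement Learning Without the Number of States

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider fixed-budget policy identification in episodic MDPs whose state space may be far larger than the budget, or infinite. We give an algorithm whose only parameter is the budget. Its simple regret satisfies a gap-dependent tail bound, for all accuracies $\varepsilon$ at once, in which the number of states does not appear. A *covering number* determines the budget at which the guarantee starts, and a *hitting number* determines its exponential rate.

For every transition kernel, the rate is optimal against worst-case rewards, even among learners that know the kernel and $\varepsilon$. For reward-oblivious learners, the starting budget is optimal too. Both statements hold up to logarithmic factors and powers of the horizon in the budget and the accuracy. The optimal rate is also attained on continuous state spaces with bounded transition densities, without any smoothness assumption.

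## 1 Introduction

A learner searching for a good policy can be asked to certify its answer, or simply to return its best guess after $B$ episodes. The second task, fixed-budget pure exploration, remains meaningful when the problem is too large to inspect in full. In bandits this is called the data-poor regime, and guarantees are known for budgets below the number of arms (Katz-Samuels and Jamieson, 2020; Zhao et al., 2023).

Kim, Kim and Jun (2026) proved the first instance-dependent *$\varepsilon$-uniform* guarantee for MDPs: one run of their algorithm, BREA, controls the tail of the simple regret at all accuracies above a threshold. With $S$ states, $A$ actions and horizon $H$, BREA needs a budget of order $S^4A^2H^7$ before any guarantee applies. Its error exponent also vanishes as $S$ grows. They ask what can be achieved in the data-poor regime.

This question has two parts. One is how large the budget must be before learning starts. The other is how fast the failure probability falls afterwards. We answer both in terms of the reachability of *sets* of states.

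**Contributions.**

- We propose **ROCE** (RObust Covering and Elimination) and prove a gap-dependent $\varepsilon$-uniform guarantee for every MDP with countably many states (Theorem 3.2). No term involves $S$, even logarithmically. On finite MDPs its leading term is at most a constant times that of BREA.
- We prove lower bounds for each individual kernel (Theorems 3.3 and 3.4). They determine the sample complexity of reward-oblivious exploration, with no additive remainder. Knowing the dynamics, $\varepsilon$ and $\delta$ is worth only logarithmic factors and powers of $H$.
- Our exponent survives arbitrarily fine discretization, so it extends to continuous state spaces (Corollary 2).

These results are statistical. ROCE is not computationally efficient, and we have not optimized constants or powers of $H$.

## 2 Preliminaries

**Finite-horizon MDP.** The state space $\mathcal S$ is countable, the action set $\mathcal A$ has size $A\ge2$, and $\mathcal X=\mathcal S\times\mathcal A$. The initial distribution is $P_0$, the transition kernels are $P_h$, and rewards lie in $[0,1]$. Policies may be randomized and history-dependent, so mixtures of policies are policies. We write $Q_h^\pi,V_h^\pi$ for the usual value functions and $V_0^\pi$ for the expected return. The learner knows only $\mathcal A$ and $H$.

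**Pure exploration under a fixed budget.** After at most $B$ episodes the learner returns $\hat\pi$, whose simple regret is $\mathrm{Reg}=V_0^*-V_0^{\hat\pi}$. A learner is *reward-oblivious* if it reads the sampled rewards only after its last episode, as in Zhang et al. (2020).

**Instance-dependent quantities.** Let $w_h^\pi$ be the law of $(s_h,a_h)$ under $\pi$. The *reachability* of $g:\mathcal X\to[0,\infty)$ is
$$W_h(g)=\sup_\pi\mathbb E_\pi\, g(s_h,a_h).$$
We identify sets with their indicators, and functions of the state with functions on $\mathcal X$. Reachability is monotone and sublinear, and $W_h(g)=W_h(\max_a g)$. The gaps of Kim et al. (2026) and their sublevel sets are
$$\bar\Delta_h(s,a)=\Big|Q_h^*(s,a)-\max_{a'\ne a}Q_h^*(s,a')\Big|,\qquad \mathcal X_h(\lambda)=\{\bar\Delta_h\le\lambda\}.$$

For $\mathcal Z\subset\mathcal X$ and $\alpha>0$, define the *covering number* and the *hitting number*
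$$K_h(\mathcal Z,\alpha)=\inf\big\{u>0:\ \exists\pi,\ W_h(\{x\in\mathcal Z:u\,w_h^\pi(x)<1\})\le\alpha\big\},$$
$$D_h(\mathcal Z,\alpha)=\inf\big\{u>0:\ \exists\pi,\ u\,w_h^\pi(T)\ge1\text{ for all }T\subset\mathcal Z\text{ with }W_h(T)>\alpha\big\}.$$
An oracle that knows the kernel needs $K_h$ episodes to give one expected visit to every pair outside an $\alpha$-reachable set. It needs $D_h$ episodes to give one expected visit to every set of reachability above $\alpha$.

For $\varepsilon\in(0,H]$, let $J_\varepsilon$ be the least positive integer $J$ with $2^{23}H^3J^22^{-J}\le\varepsilon$. Put
$$\beta_\varepsilon=2^{-J_\varepsilon}\asymp\frac{\varepsilon}{H^3\log^2(2H/\varepsilon)}.$$
Our complexity measure is
$$\mathcal H_D(\varepsilon)=\max_h\sup_{\beta_\varepsilon\le\alpha<1}\Big[H^5\frac{\alpha^2}{\varepsilon^2}D_h\big(\mathcal X_h(\varepsilon/\alpha),\alpha\big)+H^6\frac{\alpha}{\beta_\varepsilon}D_h(\mathcal X,\alpha)\Big].$$
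The first term pays for comparing actions and the second for navigation. For $\varepsilon<1$, its gap-free counterpart depends only on the kernel:
$$\Gamma_D(\varepsilon)=\max_h\sup_{\varepsilon\le\alpha<1}\frac{\alpha^2}{\varepsilon^2}D_h(\mathcal X,\alpha).$$
Define $\mathcal H_K$ and $\Gamma_K$ by replacing $D_h$ with $K_h$. Then $\mathcal H_D(\varepsilon)\le2H^6\Gamma_D(\beta_\varepsilon)$, and likewise for $K$.

**Proposition 1.** *These quantities are finite, $\mathcal H_D\le\mathcal H_K$, and the following hold.*

1. *$\Gamma_D(\varepsilon)\le9C_{\rm cov}/\varepsilon^2$, where $C_{\rm cov}=\max_h\sum_xW_h(x)\le A^H$ is the coverability of Xie et al. (2023).*
2. *If at each step the complement of some $S_0$ states has reachability at most $\varepsilon/2$, then $\Gamma_K(\varepsilon)\le2S_0A/\varepsilon^2$.*
3. *If $S<\infty$ and $C_h=\sup_\pi\sum_{s:W_h(s)>0}w_h^\pi(s)/W_h(s)$ is the controllability of Kim et al. (2026), then*
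$$\mathcal H_K(\varepsilon)\le8H^5\max_h\sum_{s,a}\min\Big\{\frac1{W_h(s)\bar\Delta_h(s,a)^2},\frac{C_h^2W_h(s)}{\varepsilon^2},\frac1{\varepsilon^2}\Big\}+\frac{H^6SA}{\beta_\varepsilon}.$$

The proof is in Appendix B.

## 3 The ROCE Algorithm

There are three obstacles. First, making every state reliable with probability $1-e^{-L}$ costs $L$ samples per state, which puts the number of states into the exponent. Second, navigation errors at one step can be amplified at the next. Third, neither the accuracy nor the attainable confidence is known.

To overcome the first obstacle, we let all states share one allowance for bad luck. Put $\iota=\lceil\log(8A^2B^2)\rceil$ and fix an integer $L\ge1$. A function $\phi\ge0$ is **$c$-light** if
$$\sum_x(\phi(x)-c\iota)_+\le cL.$$
Lightness is preserved when $\phi$ decreases or $c$ increases. Nonnegative linear combinations of light functions are light, with the same combination of constants.

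We will show that the statistical errors, suitably weighted by sample sizes, are light. We then collect data so that light errors cannot mislead the learner on any set of large reachability.

### 3.1 Reaching and screening

Fix a step $h$, a multiple $n\le B$ of $H$, and roll-in policies $\mu_1,\dots,\mu_{h-1}$. The first subroutine pursues rewards $g_t:\mathcal X\to[0,1]$ at step $h$. Each $g_t$ may depend on the rounds before $t$.

**Algorithm 1 (Reach).** Set $G_i\equiv0$ for $i<h$. In round $t=1,\dots,n$, the policy $\pi_t$ chooses $a$ with probability proportional to $\exp(G_i(s,a)/H)$ at steps $i<h$. At step $h$ it maximizes $g_t(s,\cdot)$.

1. *Training episode.* Draw $i$ uniformly from $[H]$. If $i<h$, follow $\mu_i$ until $s_i$, take a uniform action $a_i$, and then follow $\pi_t$. At the end of the round, add $g_t(s_h,a_h)$ to $G_i(s_i,a_i)$.
2. *Scoring episode.* Run $\pi_t$, and let $x_t$ be its pair at step $h$.

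The second subroutine decides which small subsets of a finite set $\mathcal Y$ are reachable.

**Algorithm 2 (Screen$(\mathcal Y,\alpha)$).** Let $k=\lfloor L/\iota\rfloor$.

1. For each $i<h$, run $n/H$ episodes that follow $\mu_i$ and act uniformly at step $i$. Let $N_i$ and $\hat P_i$ be their step-$i$ counts and empirical kernel. Run $n$ further episodes, and let $\hat{\mathbb E}$ average over their initial states.
2. A *token vector* $z_i$ is a nonnegative integer function on $\{N_i>0\}$ with sum at most $k$. For $T\subset\mathcal Y$ and $z=(z_i)_{i<h}$, put $\hat V_h=\max_a\mathbf 1_T$ and
$$\hat V_i=\max_a\big(\hat P_i\hat V_{i+1}-u_i\big)_+,\qquad u_i=6H\iota(2+z_i)/N_i.$$
Unvisited actions contribute zero.
3. Accept $T$ if $|T|\le k$ and $\hat{\mathbb E}\hat V_1>6\alpha$ for every $z$.

### 3.2 Robust covering

**Algorithm 3 (Cover$(h,\mathcal Z,\alpha,m)$).** Here $\alpha\in(0,1]$ and $m\ge1$ is an integer. Let $N(x)$ count the step-$h$ visits to $x$ in the scoring episodes of this call, and write $N(T)=\sum_{x\in T}N(x)$.

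1. *Fill.* Run Reach $R=\lceil\log_2(1/\alpha)\rceil+1$ times. The reward is the indicator of the current set $\{x\in\mathcal Z:N(x)<2m\iota\}$. Call the final set $U_1$, and put $\mathcal Y=\mathcal Z\setminus U_1$.
2. *Screen.* Let $\mathcal F$ be the family accepted by Screen$(\mathcal Y,\alpha)$.
3. *Boost.* Put $\theta=2mL/(\alpha n)$. Let $\mathcal P$ consist of the distributions $p$ on $\mathcal F$ with $p(T\ni x)\le\theta$ for all $x$. Run Reach with $g_t(x)=p_t(T\ni x)/\theta$. Here $p_1$ is the KL projection of the uniform distribution onto $\mathcal P$, and $p_{t+1}$ is the projection of the distribution proportional to $p_t(T)e^{-\mathbf 1\{x_t\in T\}}$. If $\mathcal P$ is empty, use $g_t=0$.
4. *Finish.* Let $\mathcal F'=\{T\in\mathcal F:N(T)\le2mL\}$. Choose a measure $\nu$ on $\mathcal Y$ of least mass with $\nu(T)\ge1$ for all $T\in\mathcal F'$. Run Reach with the indicator of the current set $\{x\in\mathcal Y:N(x)\le2mL\nu(x)\}$. Call the final set $U_2$.

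To keep navigation errors from compounding, we state the guarantee for a penalized reachability. Put $n_i(s)=n\,w_i^{\mu_i}(s)/(AH)$. A *$c$-penalty* is a sequence $b=(b_i)$ of nonnegative functions of the state such that each $n_ib_i$ is $c$-light. Define
$$\Phi(b,g)=\mathbb E V_1(s_1),\quad\text{where}\quad V_h=\max_ag,\quad V_i=\max_a(P_iV_{i+1}-b_i)_+.$$
Let $\rho_h^c(g)$ be the infimum of $\Phi(b,g)$ over $c$-penalties, and put $c_0=260H^2$. Step $h$ is **$\eta$-ready** if
$$W_h(g)\le\rho_h^{c_0}(g)+\eta\qquad\text{for all }g:\mathcal X\to[0,1].$$

**Theorem 3.1.** *Consider a call of Cover that uses at most $B$ episodes. Suppose step $h$ is $\eta$-ready and*
$$n\ge8HL/\alpha,\qquad n\ge80(1+\eta/\alpha)\,m\,\big(\iota K_h(\mathcal Z,\alpha)+LD_h(\mathcal Z,\alpha)\big).\tag{1}$$
*Then, except with probability $13HRe^{-L}$, every $T\subset\mathcal Z$ for which $N\mathbf 1_T$ is $m$-light satisfies $\rho_h^{c_0}(T)\le60\alpha$.*

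The proof is in Appendix C. The essential feature of (1) is that $L$ multiplies $D_h$ and not $K_h$.

### 3.3 Overview of the ROCE algorithm

ROCE runs copies with different guesses of the accuracy and the confidence. The copies decide only where to sample. Actions are chosen from their pooled data, so no copy ever has to be selected.

**Algorithm 4 (ROCE).** For positive integers $J,l$, the copy $(J,l)$ has parameters
$$n=H\Big\lfloor\frac{B}{50H^2J^4l^2}\Big\rfloor,\qquad L=\lfloor2^{-l}n\rfloor,\qquad\beta=2^{-J},\qquad\eta=64HJ\beta.$$
Only copies with $L\ge1$ are run. Put $\alpha_j=128^j\eta$ and $\lambda_j=8H\cdot128^{-j}$.

*Forward pass.* Each copy does the following for $h=1,\dots,H-1$.

1. For $j=1,\dots,J$, call Cover$(h,\mathcal X,2^j\beta,1600H^4J^22^j)$.
2. Let its $\mu_h$ be the uniform mixture of the scoring policies of these calls.

*Backward pass.* For $h=H,\dots,1$:

3. In turn, each copy calls Cover$(h,\mathcal Z_j,\alpha_j,128^{2j})$ for $j=1,2,\dots$ while $\alpha_j<1$. At the start of each call it sets
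$$\mathcal Z_j=\Big\{(s,a):\big|\hat Q_h(s,a)-\max_{a'\ne a}\hat Q_h(s,a')\big|\le\tfrac32\lambda_{j-1}\Big\}.$$
Scoring episodes follow $\hat\pi$ after step $h$. The estimate $\hat Q_h(x)$ averages their returns from $x$, pooled over all copies, and is zero if there are none.
4. Set $\hat\pi_h(s)\in\arg\max_a\hat Q_h(s,a)$.

The *reward-oblivious variant* uses $\mathcal Z_j=\mathcal X$ in line 3, and only stores the step-$h$ reward $r$ and next state $s'$ of each scoring episode there. After exploration it works backward from $\hat V_{H+1}=0$. It sets $\hat Q_h(x)$ to the average of $r+\hat V_{h+1}(s')$ over the samples stored at $x$ (zero if none), puts $\hat V_h=\max_a\hat Q_h$, and returns the greedy policy.

**Theorem 3.2.** *ROCE uses at most $B$ episodes. There is a universal constant $C$ such that, for every MDP with countably many states and every $\varepsilon\in(0,H]$ satisfying*
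$$B\ge C\,\mathcal H_K(\varepsilon)\,\log^9\!\mathcal H_D(\varepsilon)\,\log(AB),$$
*we have*
$$\mathbb P(\mathrm{Reg}>\varepsilon)\le\exp\Big(-\frac{B}{C\,\mathcal H_D(\varepsilon)\log^9\mathcal H_D(\varepsilon)}\Big).$$
*The same holds for the reward-oblivious variant, with $\mathcal H_K(\varepsilon)$ and $\mathcal H_D(\varepsilon)$ replaced by $2H^6\Gamma_K(\beta_\varepsilon)$ and $2H^6\Gamma_D(\beta_\varepsilon)$.*

On general state spaces, define $D_h$ and $\Gamma_D$ using measurable sets.

**Corollary 2.** *Let the $\sigma$-field of $\mathcal S$ be generated by a known increasing sequence of finite partitions. There is one algorithm with the following property. Suppose $P_0$ and the kernels have bounded measurable densities with respect to some unknown probability measure. Then, for every $\varepsilon\in(0,H]$,*
$$\liminf_{B\to\infty}-\frac1B\log\mathbb P(\mathrm{Reg}>\varepsilon)\ge\frac1{C'\,\mathcal G\log^9\mathcal G},\qquad\mathcal G=H^6\,\Gamma_D(\beta_{\varepsilon/2}/2),$$
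*where $C'$ is universal.*

Both proofs are in Appendix D.

**Remark 3.** On finite MDPs, the leading term of BREA is, up to constants and logarithms, the sum in Proposition 1(3) without the entry $1/\varepsilon^2$. That entry gives a bound free of $C_h$. At general $\varepsilon$, Kim et al. (2026) remove $C_h$ only by taking $\varepsilon$ as an input. Their lower-order term $\tilde O(S^4A^2H^8/\varepsilon)$ becomes $\tilde O(SAH^9/\varepsilon)$.

**Remark 4.** The hitting number can be exponentially smaller than coverability. Start at a hub, where one action stays and the other jumps to a uniform node on the next level of a binary tree. At a node, each action reaches the corresponding child with probability $2/3$, and otherwise an absorbing sink. Then $C_{\rm cov}\ge(4/3)^{H-2}$, whereas $\Gamma_D(\varepsilon)\le18/\varepsilon^2$ for every $\varepsilon$ (Appendix B).

### 3.4 Optimality for every kernel

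In the next two theorems, the learner may know the kernel and $\varepsilon$.

**Theorem 3.3.** *Fix any kernel, a step $h$, and $32\varepsilon\le\alpha<1$. Let $\mathcal M$ have zero rewards except at step $h$, where they are Bernoulli with means $r(s,a)\in[\frac14,\frac12]$ and $\max_ar(s,a)=\frac12$. Suppose $D=D_h(\mathcal X_h(\varepsilon/\alpha),\alpha)>0$. For every learner, some change of these means by at most $4\varepsilon/\alpha$ gives*
$$\mathbb P(\mathrm{Reg}>\varepsilon)\ge\tfrac14\exp\Big(-\frac{600B\varepsilon^2}{\alpha^2D}\Big).$$
*In particular, for every kernel, every $\varepsilon<1/32$ and every learner, some rewards give*
$$\mathbb P(\mathrm{Reg}>\varepsilon)\ge\tfrac14e^{-B/\Gamma_D(32\varepsilon)}.$$
*This also holds in the setting of Corollary 2.*

**Theorem 3.4.** *Fix any kernel and $\varepsilon\in(0,1)$. If $1\le B<\Gamma_K(\varepsilon)$, then for every reward-oblivious learner some rewards give*
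$$\mathbb E\,\mathrm{Reg}>\frac{\varepsilon}{64\lceil\log_2(4B/\varepsilon)\rceil}.$$

The proofs are in Appendix E.

**Remark 5.** Fix a kernel, and ask a reward-oblivious learner to ensure $\mathbb P(\mathrm{Reg}>\varepsilon)\le\delta$ for all rewards, where $\delta\le\varepsilon/H$. Its expected regret is then at most $2\varepsilon$. Put $\varepsilon'=128\varepsilon\lceil\log_2(4B/\varepsilon)\rceil$ and suppose $\varepsilon'<1$. Even if the learner knows the kernel, $\varepsilon$ and $\delta$, it needs
$$B\ge\max\Big\{\Gamma_K(\varepsilon'),\ \Gamma_D(32\varepsilon)\log\frac1{4\delta}\Big\}.$$
Our variant knows none of these and succeeds with
$$B=\tilde O\Big(H^6\Big[\Gamma_K(\beta_\varepsilon)+\Gamma_D(\beta_\varepsilon)\log\frac1\delta\Big]\Big).$$

## 4 Conclusion

Fixed-budget guarantees need not involve the number of states. Covering numbers control when they start, and hitting numbers control their rate.

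Several questions remain. Our matching bounds take the worst case over rewards for each kernel, and we do not claim that $\mathcal H_D$ is optimal for every reward function. We have shown $\Gamma_K$ to be necessary only for reward-oblivious learners. Finally, Screen enumerates exponentially many sets, and we do not know how much of the guarantee an efficient algorithm can retain.

## References

- A. Al-Marjani, A. Tirinzoni, E. Kaufmann (2023a). Active coverage for PAC reinforcement learning. arXiv:2306.13601.
- A. Al-Marjani, A. Tirinzoni, E. Kaufmann (2023b). Towards instance-optimality in online PAC reinforcement learning. arXiv:2311.05638.
- P. Amortila, D. Foster, A. Krishnamurthy (2024). Scalable online exploration via coverability. arXiv:2403.06571.
- J. A. Bagnell, S. Kakade, A. Ng, J. Schneider (2003). Policy search by dynamic programming. NeurIPS.
- K. Balagopalan et al. (2026). Fixed budget is no harder than fixed confidence in best-arm identification up to logarithmic factors. arXiv:2602.03972.
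- B. Barak, M. Hardt, S. Kale (2009). The uniform hardcore lemma via approximate Bregman projections. SODA.
- M. Chen, A. Pacchiano, X. Zhang (2024). State-free reinforcement learning. arXiv:2409.18439.
- E. Even-Dar, S. Kakade, Y. Mansour (2009). Online Markov decision processes. Mathematics of Operations Research.
- M. Hu, J.-Q. Hu, E. Zhou (2026). Optimal data acquisition for reinforcement learning: a large deviations perspective. arXiv:2605.28675.
- J. Katz-Samuels, K. Jamieson (2020). The true sample complexity of identifying good arms. arXiv:1906.06594.
- E. Kaufmann, O. Cappé, A. Garivier (2016). On the complexity of best-arm identification in multi-armed bandit models. JMLR.
- Y. Kim, Y. Kim, K.-S. Jun (2026). Instance-dependent fixed-budget pure exploration in reinforcement learning.
- C. Kone, K. Jamieson (2026). Optimal posterior sampling for policy identification in tabular Markov decision processes. arXiv:2605.03921.
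- Z. Mhammedi, D. Foster, A. Rakhlin (2023). Representation learning with multi-step inverse kinematics. ICML.
- A. Narang, A. Wagenmaker, L. Ratliff, K. Jamieson (2024). Sample complexity reduction via policy difference estimation in tabular reinforcement learning. arXiv:2406.06856.
- O. Ridel, A. Cohen (2026). Improved bounds for reward-agnostic and reward-free exploration. arXiv:2602.16363.
- A. Wagenmaker, K. Jamieson (2022). Instance-dependent near-optimal policy identification in linear MDPs via online experiment design. NeurIPS.
- A. Wagenmaker, M. Simchowitz, K. Jamieson (2022). Beyond no regret: instance-dependent PAC reinforcement learning. arXiv:2108.02717.
- T. Xie, D. Foster, Y. Bai, N. Jiang, S. Kakade (2023). The role of coverage in online reinforcement learning. ICLR.
- X. Zhang, Y. Ma, A. Singla (2020). Task-agnostic exploration in reinforcement learning. arXiv:2006.09497.
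- Y. Zhao, C. Stephens, C. Szepesvári, K.-S. Jun (2023). Revisiting simple regret: fast rates for returning a good arm. arXiv:2210.16913.

**Notation.** In the appendices, $\gamma=1/H$ and $\lesssim$ hides universal constants. We drop the index $h$ when it is clear.

## A Related Work

**Fixed-budget identification.** The closest work is Kim et al. (2026), whose formulation we adopt. Exploration followed by backward elimination appears there and in Wagenmaker et al. (2022). Balagopalan et al. (2026) convert fixed-confidence algorithms for a unique best arm into fixed-budget ones. Hu et al. (2026) study fixed-budget data acquisition through large deviations.

**Instance-dependent PAC RL.** Wagenmaker and Jamieson (2022), Al-Marjani et al. (2023a,b), Narang et al. (2024), and Kone and Jamieson (2026) study complexities based on experimental design. Their leading terms use policy gaps and can be smaller than ours. Their upper bounds are asymptotic or contain terms polynomial in the number of states or the dimension.

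**Coverage and large state spaces.** CovGame (Al-Marjani et al., 2023a) treats coverage as a game between an RL algorithm and a reward-choosing adversary, and we borrow this view. Its overhead includes a factor $SA(S+\log\frac1\delta)$.

Xie et al. (2023) obtain bounds proportional to $C_{\rm cov}\log(|\mathcal F|/\delta)$ for a Bellman-complete function class $\mathcal F$. Our hitting number is a set-based relative of the $L_1$-coverability of Amortila et al. (2024). Chen et al. (2024) replace $S$ in regret bounds by the number of reachable states. Zhang et al. (2020) and Ridel and Cohen (2026) give worst-case bounds for exploration without rewards.

**Techniques.** Reach combines per-state experts (Even-Dar et al., 2009) with exploratory roll-ins (Bagnell et al., 2003). Boost is smooth boosting by Bregman projection (Barak et al., 2009). Penalized reachability serves the same purpose as the truncated policies of Mhammedi et al. (2023). Theorem 3.3 uses the standard change of measure (Kaufmann et al., 2016).

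## B Properties of MDP

**Lemma 6.** *If $W(\mathcal Z)\le\alpha$, then $K(\mathcal Z,\alpha)=D(\mathcal Z,\alpha)=0$. Otherwise $1\le D(\mathcal Z,\alpha)\le K(\mathcal Z,\alpha)$. If $W(\mathcal Z\setminus\mathcal Z')\le\alpha-\alpha'$, then $K(\mathcal Z,\alpha)\le K(\mathcal Z',\alpha')$, and likewise for $D$.*

*Proof.* Let $(u,\pi)$ be feasible for $K$. A subset of $\mathcal Z$ with reachability above $\alpha$ must contain a pair with $uw^\pi(x)\ge1$, so $D\le K$. The rest follows from the definitions and subadditivity of $W$. ∎

*Proof of Proposition 1.* Let $\tau\ge0$ have finite support. We first build a nonnegative combination $\nu$ of occupancy measures with total weight at most $\sum_x\tau(x)/\alpha$ and $W(\{\nu<\tau\})\le\alpha$.

Start from $\nu=0$. While $U=\{\nu<\tau\}$ has reachability above $\alpha$, choose $\pi$ with $w^\pi(U)>\alpha$ and increase its weight until a pair leaves $U$. The sum $\sum_x\min(\nu,\tau)$ grows at rate above $\alpha$, which bounds the total weight. Normalizing $\nu$ gives a policy.

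For finite $\mathcal Z$, let $\tau$ indicate its pairs with $W(x)\le\alpha$. For each other pair of $\mathcal Z$, add a policy attaining $W(x)$ with weight $1/W(x)$. This gives
$$K(\mathcal Z,\alpha)\le\sum_{x\in\mathcal Z}\frac1{W(x)\vee\alpha}.\tag{2}$$

The uniform policy has $w_h(x)\ge A^{-h}W_h(x)$. Hence $C_{\rm cov}\le A^H$, and there are finite sets whose complements have arbitrarily small reachability. Finiteness and part 2 now follow from (2) and Lemma 6.

For part 1, take a finite $F$ with $W(F^c)\le\alpha/3$. Apply the construction at level $\alpha/3$ to $\tau(x)=3W(x)\mathbf 1_F(x)/\alpha$. The weight is at most $9C_{\rm cov}/\alpha^2$. If $W(T)>\alpha$, then $T\cap F\cap\{\nu\ge\tau\}$ has reachability above $\alpha/3$, so $\nu(T)\ge1$.

For part 3, the states with $W(s)\le\alpha/(2C_h)$ together have reachability at most $\alpha/2$. Discard them by Lemma 6 and apply (2) at level $\alpha/2$. A remaining pair of $\mathcal X_h(\varepsilon/\alpha)$ contributes at most $2H^5\alpha^2/(\varepsilon^2(W(s)\vee\alpha))$ and satisfies
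$$\alpha\le\min\{\varepsilon/\bar\Delta_h(s,a),\,2C_hW(s),\,1\}.$$
This gives the first term. The second follows from $K(\mathcal X,\alpha)\le SA/\alpha$. ∎

*Proof of Remark 4.* Consider the step at which nodes have depth $d$. A deterministic policy that jumped to depth $d'$ puts mass $2^{-d'}(2/3)^{d-d'}$ on each of $2^{d'}$ nodes. By Cauchy–Schwarz, a set $T$ of depth-$d$ nodes has $W(T)^2\le|T|2^{-d}$.

Mix equally three policies: staying at the hub, jumping at the last moment, and maximizing the sink probability. Use a uniform final action. This gives mass at least $\alpha^2/18$ to every set of reachability above $\alpha$. Taking $d'=1$ and $d=H-1$ gives the bound on $C_{\rm cov}$. ∎

For nonnegative functions $b_1,\dots,b_h$ of the state, define
$$\Lambda(b_1,\dots,b_h)=\mathbb E\Lambda_1(s_1),\quad\text{where}\quad\Lambda_{h+1}=0,\quad\Lambda_i=1\wedge\big(b_i+\max_aP_i\Lambda_{i+1}\big).$$

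**Lemma 7.**

1. *$\rho^c(g)\le W(g)$. Moreover, $\rho^c(g)$ is nonincreasing in $c$ and depends only on $\max_ag$. If $g\le\sum_jt_jg_j$ with $t_j\ge0$, then $\rho^{\sum_jt_jc_j}(g)\le\sum_jt_j\rho^{c_j}(g_j)$.*
2. *Suppose $V_i\ge0$, $V_h\ge\max_ag$, and $\max_aP_iV_{i+1}\le e^\gamma V_i+b_i$ for $i<h$. Then $\Phi(3b,g)\le3\mathbb EV_1(s_1)$.*
3. *For nonnegative $b'=(b_i')_{i<h}$,*
$$\Lambda(b_1,\dots,b_h)\le\Lambda(b_1+b_1',\dots,b_{h-1}+b'_{h-1})+\Phi(b',1\wedge b_h).$$
*In particular, $W_h(g)\le\Lambda(b')+\Phi(b',g)$ for $0\le g\le1$.*

*Proof.* Part 1 holds because $\Phi$ is jointly sublinear, is monotone in $g$, and has $\Phi(0,g)=W(g)$.

For part 2, backward induction shows that $e^{\gamma(h-i)}V_i$ dominates the step-$i$ function in the definition of $\Phi(3b,g)$. This uses $e^{\gamma H}<3$.

Part 3 follows by backward induction from
$$1\wedge(b+x+y)\le\big(1\wedge(b+b'+x)\big)+(y-b')_+.$$
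For the last claim, take $b_1=\dots=b_{h-1}=0$ and $b_h=\max_ag$. ∎

## C Analysis of Cover

Probabilities for a subroutine are conditional on the history before it starts.

### C.1 Concentration

If $X_t\in[0,1]$ is adapted with conditional means $m_t$, convexity gives
$$\mathbb E\exp\Big(u\sum_tX_t-(e^u-1)\sum_tm_t\Big)\le1\qquad(u\in\mathbb R).\tag{3}$$
Taking $u=\pm1$, each of the following fails with probability at most $e^{-\ell}$:
$$\sum_tX_t\le1.72\sum_tm_t+\ell,\qquad\sum_tm_t\le1.6\Big(\sum_tX_t+\ell\Big).\tag{4}$$

**Lemma 8.** *Let $F$ be a fixed set with $|F|\le B$. Suppose $\mathbb E\exp\sum_{x\in U}Y(x)\le(4A^2B)^{|U|}$ for every $U\subset F$. For $c\ge1$, the function $Y_+\mathbf 1_F$ is $c$-light except with probability $2e^{-cL}$.*

*Proof.* We have
$$\mathbb E e^{\sum_F(Y-\iota)_+}\le\sum_{U\subset F}\mathbb Ee^{\sum_U(Y-\iota)}\le\Big(1+\frac1{2B}\Big)^B<2.$$
Apply Markov's inequality. ∎

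### C.2 Analysis of Reach and Screen

**Lemma 9.** *Let $\bar g=\frac1n\sum_tg_t$. Except with probability $2He^{-L}$, Reach satisfies*
$$n\,\rho_h^{6H}(\bar g)\le5\Big(\sum_tg_t(x_t)+L\Big).$$

*Proof.* Let $Q_{t,i}$ and $V_{t,i}$ be the value functions of $\pi_t$ for reward $g_t$. Bars denote averages over $t$. Fix $i<h$ and put $F=\{n_i\ge1\}$, so $|F|\le B$. Fix $U\subset F$ and an action $a(s)$ for each $s\in U$. Define
$$M_t=\prod_{s\in U}\frac{\pi_{t,i}(a(s)\mid s)}{\pi_{t+1,i}(a(s)\mid s)}.$$

Round $t$ updates $(i,s,a')$ with probability $n_i(s)/n$, by an amount $y\in[0,1]$ with mean $Q_{t,i}(s,a')$. If $s\in U$, write $p=\pi_{t,i}(a'\mid s)$ and $I=\mathbf 1\{a'=a(s)\}$. Then
$$M_t=e^{-\gamma yI}\big(1+p(e^{\gamma y}-1)\big)\le1+(e^\gamma-1)py-(1-e^{-\gamma})yI.$$
In all other cases $M_t=1$. Consequently
$$\mathbb E_tM_t\le\exp\Big(-(1-e^{-\gamma})\sum_{s\in U}\frac{n_i(s)}n\big(Q_{t,i}(s,a(s))-e^\gamma V_{t,i}(s)\big)\Big).$$
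Also, $\prod_tM_t\ge A^{-|U|}$ by telescoping. Put
$$Y(s)=(1-e^{-\gamma})\,n_i(s)\big(\max_a\bar Q_i(s,a)-e^\gamma\bar V_i(s)\big).$$
Summing the resulting supermartingale bounds over the $A^{|U|}$ choices of actions gives $\mathbb Ee^{\sum_UY}\le A^{2|U|}$.

By Lemma 8, $Y_+\mathbf 1_F$ is $1$-light. Let $b_i=(\max_a\bar Q_i-e^\gamma\bar V_i)_+$. Then $n_ib_i\le2HY_+$ on $F$, and $n_ib_i\le1$ elsewhere. Thus $b$ is a $2H$-penalty.

Since $\bar Q_i=P_i\bar V_{i+1}$ and $\bar V_h\ge\max_a\bar g$, Lemma 7(2) gives $n\rho^{6H}(\bar g)\le3\sum_t\mathbb E_tg_t(x_t)$. Finish with (4). ∎

**Lemma 10.** *Suppose $|\mathcal Y|\le B$ and $n\ge8HL/\alpha$. Except with probability $6He^{-L}$, every $T\subset\mathcal Y$ with $|T|\le k$ satisfies the following.*

1. *If $T$ is accepted, then $W_h(T)>\alpha$.*
2. *If $T$ is not accepted, then $\rho_h^{246H^2}(T)\le30\alpha$.*

*Proof.* There are at most $(B+1)^k\le e^L$ sets $T$, and at most $e^L$ token vectors at each step.

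*Part 1.* Let $V_i^T(s)$ be the largest probability of reaching $T$ from $s$ at step $i$. Condition on the counts $N_i$ and put
$$Y=N_i\big(\gamma\hat P_iV^T_{i+1}-(e^\gamma-1)P_iV^T_{i+1}\big).$$
By (3) and Lemma 8, $Y_+$ is $2$-light for all $T$, except with probability $2e^{-L}$. Then $z_i=\lfloor(Y/(2\iota)-1)_+\rfloor$ is a token vector with $Y\le2\iota(2+z_i)$. Hence
$$\hat P_iV^T_{i+1}\le e^\gamma P_iV^T_{i+1}+u_i/3.$$
For these tokens, induction gives $\hat V_i\le e^{\gamma(h-i)}V_i^T$. By (4) with $\ell=2L$ and a union bound,
$$\hat{\mathbb E}\hat V_1\le3\big(1.72\,W(T)+2L/n\big).$$
This is at most $6\alpha$ when $W(T)\le\alpha$.

*Part 2.* Condition on $N_i$ and on the data for later steps. This fixes the at most $e^{HL}$ possible functions $\hat V_{i+1}$. By (3) and Lemma 8, except with probability $2e^{-L}$, each of them makes the positive part of
$$Y'=N_i\big((1-e^{-\gamma})P_i\hat V_{i+1}-\gamma\hat P_i\hat V_{i+1}\big)$$
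a $2H$-light function. Put $d=(P_i\hat V_{i+1}-e^\gamma\hat V_i)_+\le1$. On visited pairs $\hat P_i\hat V_{i+1}\le\hat V_i+u_i$, so
$$N_id\le2HY'_++18H\iota(2+z_i).$$
Since $\iota(2+z_i)$ is $2$-light, $N_id$ is $40H^2$-light.

Next put $Y''=(1-1/e)n_i-N_i$. Apply (3) and Lemma 8 to the at most $B$ pairs with $n_i\ge1$. Elsewhere $Y''\le1$, so $Y''_+$ is $1$-light except with probability $2e^{-L}$. As $n_id\le2(N_id+Y''_+)$, the functions $b_i=\max_ad$ form an $82H^2$-penalty.

If $T$ is not accepted, choose $z$ with $\hat{\mathbb E}\hat V_1\le6\alpha$. Apply Lemma 7(2), and then (4) with $\ell=2HL$ to all possible $\hat V_1$:
$$\rho^{246H^2}(T)\le3\,\mathbb E\hat V_1(s_1)\le4.8(6\alpha+2HL/n)\le30\alpha.$$
The failure probabilities sum to at most $(6(h-1)+2)e^{-L}$. ∎

### C.3 Proof of Theorem 3.1

The claim is immediate if $W(\mathcal Z)\le\alpha$. Otherwise write $K,D\ge1$ for the two numbers in (1). We work on the events of Lemmas 9 and 10, together with one instance of (4) for each run of Fill. Their total failure probability is at most $13HRe^{-L}$.

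*Fill.* Choose a policy $\omega$ feasible for $u=2K$ in the definition of $K$. Put $F=\{x\in\mathcal Z:w^\omega(x)\ge1/(2K)\}$. Then $|F|\le2K$ and $W(\mathcal Z\setminus F)\le\alpha$.

Let $U^r$ be the rewarded set after run $r$, and put $f_r=|U^r\cap F|$ and $\rho_r=\rho^{6H}(U^r)$. Run $r$ earns at most $2m\iota f_{r-1}$ on $F$, and by (4) at most $1.72\alpha n+L$ elsewhere. Its rewards dominate $\mathbf 1_{U^r}$. Lemma 9 therefore gives
$$n\rho_r\le10m\iota f_{r-1}+10\alpha n.$$

Suppose $\rho_R>20\alpha$. The sets $U^r$ decrease, so $n\rho_r\le20m\iota f_{r-1}$ for every $r$. Readiness and (1) now imply
$$f_r\le2K\,W(U^r)\le2K(1+\eta/\alpha)\rho_r\le f_{r-1}/2.$$
Thus $f_{R-1}\le2K\alpha$, and $\rho_R\le40m\iota K\alpha/n<\alpha$, a contradiction. Hence $\rho^{6H}(U_1)\le20\alpha$.

*Boost.* Suppose $\mathcal P$ is nonempty. Every $T\in\mathcal F$ has $W(T)>\alpha$, so one policy gives each of them mass at least $1/(2D)$. By (1),
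$$W(\bar g)\ge\frac1{2D\theta}\ge20(\alpha+\eta).$$
Readiness and Lemma 9 give $\sum_tg_t(x_t)\ge4\alpha n-L\ge3\alpha n$.

For $p\in\mathcal P$, the Pythagorean inequality for KL projections gives $\mathrm{KL}(p\|p_1)\le\log|\mathcal F|\le L$ and
$$\mathrm{KL}(p\|p_{t+1})\le\mathrm{KL}(p\|p_t)+p(T\ni x_t)-(1-1/e)\theta g_t(x_t).$$
Summing over $t$, we obtain at the end of Boost
$$\mathbb E_{T\sim p}N(T)\ge6(1-1/e)mL-L>2mL.$$
So no member of $\mathcal P$ is supported on $\mathcal F'$. This is also true if $\mathcal P$ is empty.

*Finish.* By linear programming duality, $\nu(\mathcal Y)$ is the largest total mass of weights $y_T\ge0$ on $\mathcal F'$ with $\sum_{T\ni x}y_T\le1$ for all $x$. If this were at least $1/\theta$, normalizing $y$ would give a member of $\mathcal P$ supported on $\mathcal F'$. Hence $\nu(\mathcal Y)<1/\theta$.

Every pair of $\mathcal Y$ already has $N(x)\ge1$, so the last run earns at most $2mL\nu(\mathcal Y)\le\alpha n$. Lemma 9 gives $\rho^{6H}(U_2)\le6\alpha$.

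*Conclusion.* Let $N\mathbf 1_T$ be $m$-light, and put $T'=T\setminus(U_1\cup U_2)$. On $T'$ we have $N-m\iota\ge\max\{m\iota,N/2\}$. Therefore $|T'|\le k$ and $N(T')\le2mL$.

If $T'$ were accepted, it would belong to $\mathcal F'$. Since it avoids $U_2$, we would have $N(T')>2mL\nu(T')\ge2mL$, a contradiction. So Lemma 10(2) applies to $T'$, and Lemma 7(1) gives
$$\rho^{c_0}(T)\le20\alpha+6\alpha+30\alpha\le60\alpha.\qquad∎$$

## D Proof of Theorem 3.2 and Corollary 2

### D.1 The budget and the choice of a copy

Copy $(J,l)$ makes at most $2HJ$ calls, each with $R\le J$. A call uses at most $2(R+3)n\le8Jn$ episodes. The total over all copies is at most $\sum_{J,l}0.32B/(J^2l^2)<B$.

Fix $\varepsilon$ and take $J=J_\varepsilon$. Choosing $\alpha=1/2$ in the definition shows that $\mathcal H_D\ge H^6/(2\beta)$. For a large universal constant $C_1$, put $l=\lceil\log_2(2C_1J^3\mathcal H_D/H)\rceil$. Both $J$ and $l$ are $O(\log\mathcal H_D)$. If $C$ is large enough, the budget hypothesis and $\mathcal H_K\ge\mathcal H_D$ imply
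$$n\ge\frac{C_1J^3}H(\iota\mathcal H_K+L\mathcal H_D),\qquad L\gtrsim\frac B{\mathcal H_D\log^9\mathcal H_D},\qquad L\ge2\log(30H^2J^2).\tag{5}$$
We analyze only this copy.

By (5), $n\ge8HL/\beta$, so the first condition in (1) holds for all its calls. Also $2K_h(\mathcal X,\beta)\le B$. Take a policy feasible for $u=2K_h(\mathcal X,\beta)$, and let $\mathcal S_h$ contain the states all of whose pairs have mass at least $1/u$. These deterministic sets satisfy
$$A|\mathcal S_h|\le B,\qquad W_h(\mathcal S\setminus\mathcal S_h)\le\beta.$$

Whether the hypotheses of Theorem 3.1 hold is determined when a call starts. We work on the event that every call satisfying them also satisfies the conclusion, and that the at most $2H$ applications of Lemma 8 below succeed. This event fails with probability at most $30H^2J^2e^{-L}\le e^{-L/2}$. It remains to show that $\mathrm{Reg}\le\varepsilon$ on it.

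### D.2 The forward pass

**Lemma 11.** *Every step is $\eta$-ready.*

*Proof.* Step 1 is ready because $\rho_1^c=W_1$. Suppose steps $1,\dots,h$ are ready. The forward calls have $\eta/\alpha\le64HJ$ and $m=1600H^4J^2\alpha/\beta$, so (5) implies (1).

Let $q\le3J^2$ be the number of runs of Reach in the forward calls at step $h$. Let $N^{\rm tot}$ be their total scoring counts. By (3) and Lemma 8,
$$\phi=\big(N^{\rm tot}-2qn\,w_h^{\mu_h}\big)_+$$
is $1$-light on $\mathcal S_h\times\mathcal A$. If $a_s$ minimizes $w_h^{\mu_h}(s,\cdot)$, then
$$N^{\rm tot}(s,a_s)\le\phi(s,a_s)+2qH\,n_h(s).$$

Let $n_hb_h$ be $Hc_0$-light, and put $T_j=\{(s,a_s):s\in\mathcal S_h,\ b_h(s)>2^{-j}\}$. On $T_j$ we have $n_h\le2^jn_hb_h$. So the restriction of $N^{\rm tot}$ to $T_j$ is light with constant
$$1+2qH\,2^jHc_0\le1600H^4J^22^j.$$
Theorem 3.1 gives $\rho_h^{c_0}(T_j)\le60\cdot2^j\beta$. Moreover,
$$1\wedge b_h\le\beta+\mathbf 1_{\mathcal S\setminus\mathcal S_h}+\sum_{j=1}^J2^{-j}\max_a\mathbf 1_{T_j}.$$
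Lemma 7(1) now yields $\rho_h^{c_0}(1\wedge b_h)\le62J\beta$. The same holds at all earlier steps.

Let $\Lambda^c_h$ be the supremum of $\Lambda(b_1,\dots,b_h)$ over $c$-penalties, with $\Lambda_0^c=0$. Lemma 7(3) gives
$$\Lambda_h^c\le\Lambda_{h-1}^{c+c_0}+62J\beta\qquad(c\le Hc_0).$$
Iterating gives $\Lambda_h^{c_0}\le62hJ\beta\le\eta$. By the last claim of Lemma 7(3), step $h+1$ is ready. ∎

### D.3 The backward pass

For $q\in\mathbb R^{\mathcal A}$, write $\Delta_q(a)=|q(a)-\max_{a'\ne a}q(a')|$.

**Lemma 12.** *Suppose $|\hat q-q|\le(\lambda\vee\Delta_q)/8$ coordinatewise. Then*
$$\{\Delta_q\le\lambda\}\subset\{\Delta_{\hat q}\le3\lambda/2\}\subset\{\Delta_q\le2\lambda\},$$
*and every maximizer of $\hat q$ is $\lambda$-optimal for $q$.*

*Proof.* Fix $a$, and put $M=\max_{a'\ne a}q(a')$ and $\kappa=\lambda\vee\Delta_q(a)$. Every $a'\neq a$ has $\Delta_q(a')\le\Delta_q(a)+M-q(a')$. Its estimation error is therefore at most $(\kappa+M-q(a'))/8$.

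It follows that $\max_{a'\ne a}\hat q(a')$ is within $\kappa/8$ of $M$. So $q(a)-M$ is estimated within $\kappa/4$, which gives all the claims. ∎

Put $Q=Q_h^{\hat\pi}$ and $\ell_h(s)=\max_aQ(s,a)-Q(s,\hat\pi_h(s))$. We prove by backward induction that
$$W_h(\ell_h)\le\varepsilon/(2H).\tag{6}$$
The performance difference identity gives
$$V_h^*(s)-V_h^{\hat\pi}(s)\le\mathbb E_{\pi^*}\Big[\sum_{i\ge h}\ell_i(s_i)\,\Big|\,s_h=s\Big].$$
So (6) for all $h$ proves the theorem. For later steps alone, it shows that $d=\max_a(Q_h^*-Q)$ has $W_h(d)\le\varepsilon/2$. Note also that $|\bar\Delta_h-\Delta_Q|\le d$.

*Errors.* Condition on the history before the backward pass reaches step $h$. The pooled returns at each pair can be drawn from an i.i.d. sequence, independently across pairs. Let $\bar Y_{x,t}$ average the first $t$ returns at $x$, and put
$$\phi(x)=\max_{1\le t\le B}\frac{t\,(\bar Y_{x,t}-Q(x))^2}{H^2}$$
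on $\mathcal S_h\times\mathcal A$, with $\phi=0$ elsewhere. Hoeffding's inequality gives $\mathbb Ee^{\phi(x)}\le3B$. By Lemma 8, $\phi$ is $1$-light.

Call $s\in\mathcal S_h$ *$j$-accurate* if, at all times after level $j$ of our copy,
$$|\hat Q_h(s,\cdot)-Q(s,\cdot)|\le(\lambda_j\vee\Delta_Q(s,\cdot))/8.$$
Let $E_j$ contain all other states. We claim that $W(E_j)\le62\alpha_j$. For $j=0$ this holds because $\lambda_0=8H$ and $E_0=\mathcal S\setminus\mathcal S_h$.

*The next call satisfies (1).* Assume the claim for $j-1$, so that $W(E_{j-1})\le\alpha_j/2$. Markov's inequality gives $W(\{d>2\varepsilon/\alpha_j\})\le\alpha_j/4$. Outside these two sets, Lemma 12 shows that pairs in $\mathcal Z_j$ satisfy
$$\bar\Delta_h\le2\lambda_{j-1}+2\varepsilon/\alpha_j\le4\varepsilon/\alpha_j.$$
Here we used $\lambda_{j-1}\alpha_j=2^{16}H^2J\beta\le\varepsilon$.

Put $\alpha=\alpha_j/4$. Lemma 6 bounds the covering and hitting numbers of $(\mathcal Z_j,\alpha_j)$ by those of $(\mathcal X_h(\varepsilon/\alpha),\alpha)$. Minimality of $J$ gives $\beta\ge\varepsilon/(2^{24}H^3J^2)$, so
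$$128^{2j}=(\alpha_j/\eta)^2\lesssim H^4J^2\alpha^2/\varepsilon^2.$$
Since $\eta\le\alpha_j$, condition (1) follows from (5).

*Accuracy improves.* Let $T=\{x\in\mathcal Z_j:N(x)\le128^{2j}\phi(x)\}$. Theorem 3.1 and readiness give $W(T)\le60\alpha_j+\eta$.

Consider a $(j-1)$-accurate state with no pair in $T$. Its pairs in $\mathcal Z_j$ have error at most $H/128^j=\lambda_j/8$ at every later sample size. Its other pairs have $\Delta_Q>\lambda_{j-1}$ by Lemma 12, so their error stays at most $\Delta_Q/8$. The state is therefore $j$-accurate. Hence
$$W(E_j)\le\alpha_j/2+60\alpha_j+\eta\le62\alpha_j.$$

*Summing over levels.* Let $j^*\le J$ be the last level, or zero if there is none. Then $\alpha_{j^*+1}\ge1$. By Lemma 12,
$$\ell_h\le\lambda_{j^*}+\sum_{j=1}^{j^*}\lambda_{j-1}\mathbf 1_{E_j}.$$
Therefore
$$W(\ell_h)\le(1+62J)\,2^{16}H^2J\beta\le2^{22}H^2J^2\beta\le\frac\varepsilon{2H}.\tag{7}$$
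This proves (6), and the theorem for ROCE.

### D.4 The reward-oblivious variant

Use (5) with the substituted complexities. The forward pass is unchanged. The remaining calls satisfy (1) because $128^{2j}\le(\alpha_j/\beta)^2$.

Let $e_h=\hat Q_h-r_h-P_h\hat V_{h+1}$, where $r_h$ is the mean reward. Exploration never reads the stored samples. Condition on the exploration history and on the samples stored for later steps. The step-$h$ samples are then independent, and $\hat V_{h+1}$ is fixed.

With $N^{\rm pool}$ denoting the pooled counts, Hoeffding's inequality and Lemma 8 make $N^{\rm pool}e_h^2/H^2$ a $1$-light function on $\mathcal S_h\times\mathcal A$. Theorem 3.1 gives
$$W_h(\{|e_h|>\lambda_j/8\})\le\beta+60\alpha_j+\eta\le62\alpha_j.$$
Summing as in (7) yields $W_h(|e_h|)\le\varepsilon/(16H)$. Since $\hat\pi$ is greedy, telescoping gives
$$\mathrm{Reg}\le\sum_h\big(\mathbb E_{\hat\pi}e_h-\mathbb E_{\pi^*}e_h\big)\le\varepsilon.\qquad∎$$

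### D.5 Proof of Corollary 2

Round each reward to a Bernoulli variable with the same mean. Run ROCE on the cells of a partition whose index tends to infinity with $B$ and which has at most $\sqrt B$ cells.

Let $\nu$ be the reference measure, and fix $\xi\in(0,1)$. Define an MDP $\mathcal M'$ in two steps. First average the densities and mean rewards over cells, with respect to $\nu$ in each state variable. Then mix them, with weight $\xi$, with the density $1$ and the mean $1/2$. In $\mathcal M'$ the cells form a finite MDP, and the position inside a cell is independent noise.

For a fixed action sequence, let $p$ and $p'$ be the densities of an episode under $\mathcal M$ and $\mathcal M'$. Under any policy, the $\chi^2$-divergence of one episode is at most the sum of $\int(p-p')^2/p'$ over action sequences.

The densities $p'$ are uniformly bounded above and away from zero. By martingale convergence, they converge almost everywhere to a density that is at least $(1-\xi)^{2H}p$. For large $B$, the divergence is therefore at most
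$$\chi=2A^H\big((1-\xi)^{-2H}-1\big),$$
and the total variation distance is at most $\sqrt\chi$.

Put $\beta=\beta_{\varepsilon/2}$. The uniform policy shows that $D_h(\mathcal X,\alpha)\le A^h/\alpha$. Choose $\xi$ so small that
$$\sqrt\chi\le\min\Big\{\frac\beta2,\ \frac\varepsilon{4H},\ \frac1{4\max_hD_h(\mathcal X,\beta/2)}\Big\}.$$
For $\alpha\ge\beta$, a set with reachability above $\alpha$ in $\mathcal M'$ has reachability above $\alpha/2$ in $\mathcal M$. Transferring a hitting policy gives $D_h'(\mathcal X,\alpha)\le4D_h(\mathcal X,\alpha/2)$. Hence $\mathcal H'_D(\varepsilon/2)\le32\mathcal G$.

By (2), $\mathcal H'_K(\varepsilon/2)=O(\sqrt B)$ for fixed $A,H,\varepsilon$. So Theorem 3.2 applies to $\mathcal M'$ for large $B$.

Regret above $\varepsilon$ in $\mathcal M$ implies regret above $\varepsilon/2$ in $\mathcal M'$. For this event $E$, Cauchy–Schwarz gives
$$\mathbb P_{\mathcal M}(E)^2\le(1+\chi)^B\,\mathbb P_{\mathcal M'}(E).$$
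Let $B\to\infty$ and then $\xi\to0$. The algorithm does not depend on $\xi$. ∎

## E Proof of Theorems 3.3 and 3.4

We may assume that the learner uses exactly $B$ episodes.

*Proof of Theorem 3.3.* Put $\lambda=\varepsilon/\alpha$. Let $\omega$ be the learner's average exploration policy under $\mathcal M$. By the definition of $D$, some $T\subset\mathcal X_h(\lambda)$ has $W(T)>\alpha$ and $w^\omega(T)<2/D$. Keep one pair of $T$ per state, which leaves $W(T)$ unchanged.

Let $\mathcal M_\pm$ shift the means on $T$ by $\pm4\lambda$. At each state of $T$, both its action in $T$ and some other action have original mean at least $\frac12-\lambda$. Therefore
$$V_+^*\ge\tfrac12+3\lambda W(T),\qquad V_-^*\ge\tfrac12-\lambda W(T),\qquad V_\pm^\pi\le\tfrac12\pm4\lambda w^\pi(T).$$
The two regrets of any policy sum to at least $2\lambda W(T)>2\varepsilon$. So for one sign, the event $E$ that the output has regret above $\varepsilon$ in $\mathcal M_\pm$ satisfies $\mathbb P_{\mathcal M}(E)\ge1/2$.

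The shifted means lie in $[1/8,5/8]$. The chain rule gives
$$\mathrm{KL}(\mathbb P_{\mathcal M}\|\mathbb P_\pm)\le\frac{2B}D\cdot\frac{64}7(4\lambda)^2\le\frac{300B\lambda^2}D.$$
By data processing, this divergence is at least $\frac12\log(1/\mathbb P_\pm(E))-\log2$. This proves the first claim.

For the second, take $r\equiv1/2$, so that $\mathcal X_h(\lambda)=\mathcal X$. Since $600<32^2$, we can choose $h$ and $\alpha\ge32\varepsilon$ with $\alpha^2D/\varepsilon^2\ge600\,\Gamma_D(32\varepsilon)$. Countability was not used. ∎

*Proof of Theorem 3.4.* Choose $h$ and $\alpha\ge\varepsilon$ such that $K=K_h(\mathcal X,\alpha)$ satisfies $B<\alpha^2K/\varepsilon^2$. The average exploration policy $\omega$ does not depend on the rewards. Apply the definition of $K$ to $\omega$ with a uniform action at step $h$. It shows that
$$T_0=\{s:w_h^\omega(s)/A<2/K\}$$
has $W(T_0)>\alpha$.

At $s\in T_0$, let $a_s^+$ and $a_s^-$ be the two actions with the fewest expected visits, and let $v_s$ be their total. Then $v_s\le4B/K$ and $\sum_sv_s\le B$. With $\lambda=\varepsilon/(16\alpha)$, we have $v_s\lambda^2\le1/64$.

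For $T\subset T_0$, draw independent uniform signs $\sigma_s$. At step $h$, give $(s,a_s^\pm)$ a Bernoulli reward with mean $\frac12\pm\lambda\sigma_s$ for $s\in T$. Give all other pairs mean $\frac12$, and give other steps zero reward. The optimal value is $\frac12+\lambda W(T)$.

Let $q_s=|\mathbb E[\sigma_s\mid\text{data}]|$ in the experiment with $T=T_0$. Exploration is oblivious, so $(q_s)_{s\in T}$ has the same law in the experiment with any smaller $T$. Pinsker's inequality gives
$$\mathbb Eq_s^2\le2I(\sigma_s;\text{data})\le2v_s\,\mathrm{kl}(\tfrac12+\lambda,\tfrac12)\le8v_s\lambda^2.$$
Hence $G=\{s:q_s>1/2\}$ satisfies $\mathbb P(s\in G)\le32v_s\lambda^2\le\min\{1/2,v_s\}$.

The posterior value of any policy is at most $\frac12+\lambda W(q\mathbf 1_T)$. Since $q\le(1+\mathbf 1_G)/2$, the Bayes regret is at least
$$\tfrac\lambda2\big(W(T)-\mathbb EW(T\cap G)\big).\tag{8}$$

It remains to choose $T$. Put $k=\lceil\log_2(4B/\varepsilon)\rceil$. Let $G_1,\dots,G_k$ be independent copies of $G$, and set $T_i=T_{i-1}\cap G_i$. Then
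$$\mathbb EW(T_k)\le\sum_s\mathbb P(s\in G)^k\le B2^{1-k}\le\alpha/2.$$
By telescoping, some $i$ and some realization $T$ of $T_{i-1}$ satisfy
$$W(T)-\mathbb EW(T\cap G)>\alpha/(2k).$$
For this $T$, (8) exceeds $\varepsilon/(64k)$. Some choice of the signs therefore has expected regret above this value. ∎
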